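# Mixing Times of Compact Policies in Factored MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how slowly a factored Markov decision process can mix under a decision tree policy, assuming that at every step each variable forgets its parents and the action with probability at least $\beta$. The coupling bound of Kearns and Koller can be doubly exponential in the depth $k$ of the tree. When the $n$ variables interact only through the action and $\beta$ is fixed, we improve it to $O(\Phi^k+\log n)$, where $\Phi=\prod_{t\ge1}(1-(1-\beta)^t)^{-1}$. We construct examples, with domains of size $O(1/\beta)$, that attain $\Phi^k$ up to a constant factor. A version of the upper bound holds for every dependency graph. If the variables interact only through the action and all table entries are bounded away from zero, we also show that decision lists mix in polynomial time, whereas polynomial-size circuits of depth three can need exponential time.

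## 1 Introduction

Kearns and Koller [1999] gave an algorithm, DBN-E³, for reinforcement learning in Markov decision processes whose transitions are described by a dynamic Bayesian network (DBN-MDPs). In the average-return case, its cost is polynomial in the number of parameters and in the mixing time of a target policy. Since that time can be exponential in the number of variables, they also bounded it by a coupling argument, and suggested small decision trees as policies to which the bound might apply. But the bound can be exponential in the number of variables that appear *anywhere* in the tree, although each decision reads only one branch.

Later analyses of learning generally take a horizon, diameter or span as a given parameter [Osband and Van Roy, 2014; Xu and Tewari, 2020; Rosenberg and Mansour, 2021]. Other tools for mixing and correlation decay require small total influence between variables [Dyer *et al.*, 2008], or policies that act locally [Qu and Li, 2019]. We know of no earlier polynomial mixing bound for the general decision trees [Boutilier *et al.*, 2000] and decision lists [Koller and Parr, 2000] that factored planners produce.

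Here we find out how far the coupling bound can be improved. We assume throughout that each variable is reset with probability at least $\beta$ per step.

- **Decision trees.** The mixing time grows at most like $\Phi^k$ in the depth $k$, where $\Phi$ is an explicit product determined by $\beta$ and the dependency graph without the action. Examples show that the base $\Phi$ is exact for many graphs, including disjoint loops, cycles and cliques.
- **Decision lists.** Suppose that the variables interact only through the action, and that all table entries are at least a constant $\eta$. Then every list mixes in time polynomial in its length, plus $O(\log n)$. For binary variables we determine the exponent up to a factor $O(\log(1/\eta))$.
- **Depth three.** Under the same assumptions, a polynomial-size circuit of depth three can take $2^{\Omega(n)}$ steps to mix.

These lower bounds concern the chain of a given policy. They are not lower bounds on learning. Indeed, we finish by observing that a learner free to use any policy can ignore the feedback through the action when choosing its horizon.

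Several of our tools are borrowed. Simulation with unknown values comes from bounding chains [Huber, 2004], and tracing dependence along open paths comes from percolation methods such as that of Lubetzky and Sly [2016]. Regeneration through a convergent infinite product is standard for processes with long memory [Comets *et al.*, 2002]. Our treatment of lists adapts the switching argument of Håstad [1986], a version of which Lovett *et al.* [2020] applied to decision lists. The additional difficulty here is that the policy acts repeatedly on the same variables, so each decision conditions all the later ones.

## 2 Preliminaries

A DBN-MDP has a finite action set and state variables $X_1,\dots,X_n$, each with a finite domain of size at least two. Its transition model is
$$P(\mathbf x'\mid\mathbf x,a)=\prod_i P_a(x_i'\mid \mathbf u_i),$$
where $\mathbf u_i$ is the value in $\mathbf x$ of the parents of $X_i'$ under action $a$. The factors are the entries of the conditional probability tables (CPTs).

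**Definition 2.1:** Let $m_i(y)=\min_{a,\mathbf u}P_a(X_i'=y\mid\mathbf u)$ and $\beta_i=\sum_y m_i(y)$. For $0<\beta<1$, the model is *$\beta$-noisy* if every $\beta_i\ge\beta$. We write $q=1-\beta$. For $0<\eta<1/2$, the model is *$\eta$-positive* if every CPT entry is at least $\eta$. ∎

An $\eta$-positive model is $2\eta$-noisy. For a binary variable, $\beta_i$ is the coefficient used by Kearns and Koller, with the action counted as a parent. For larger domains it can be smaller than theirs, so our assumption is then stronger. Our examples satisfy both assumptions.

A policy maps states to actions and so defines a Markov chain. In a noisy model this chain has a unique stationary distribution. Its *mixing time* $t_{\rm mix}$ is the first time at which, from every initial state, it is within total variation distance $1/4$ of that distribution. Kearns and Koller state their definition entrywise, but their coupling also bounds total variation, which stays informative when all states have exponentially small probability.

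A *decision tree* reads one variable at each internal node, branches on its value, and has actions at its leaves. No variable repeats along a branch.

A *decision list* is a sequence of rules, each labeled with an action, and it plays the action of the first satisfied rule. A rule is a conjunction of *tests* $X_i\in V$ on distinct variables, where $V$ is a nonempty proper subset of the domain. The last rule has no tests. The *width* of the list is the largest number of tests in a rule.

**Definition 2.2:** The *action-free graph* has an edge $j\to i$ if $X_j$ is a parent of $X_i'$ under some action, and a self-loop at every vertex. The model is *uncoupled* if there are no other edges. ∎

We measure the memory of this graph by percolation. A *site* is a pair $(i,t)$, and its parents are the sites $(j,t-1)$ with $j\to i$. Each site with $t\ge1$ is *open* or *closed*. A site is *live* if $t=0$, or if it is open and has a live parent.

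**Definition 2.3:** Let $p_t(i)$ be the probability that $(i,t)$ is live when sites are open independently with probability $q$, and let $p_t=\max_i p_t(i)$. Define
$$\Phi=\prod_{t\ge1}\frac1{1-p_t},\qquad L=\frac1q\sum_{t\ge1}t\,p_t,\qquad \tau=\min\{t: np_t\le 1/8\}.\qquad ∎$$

Note that $p_t\le p_1=q$ for $t\ge1$. If each variable has at most $g$ ancestors, counting itself, then $p_t\le(1-\beta^g)^t$. If the in-degree is at most $d$, then counting paths gives $p_t\le(dq)^t$. Thus, for fixed $\beta$, if $g$ is fixed or $dq<1$, then $\Phi$ and $L$ are bounded independently of $n$, and $\tau=O(\log n)$.

In an uncoupled model, $p_t=q^t$ and $L=\beta^{-2}$, and $\Phi$ is Euler's generating function for partitions. Since $1-q^j=\beta(1+q+\dots+q^{j-1})$, we have
$$\frac{q^j}{1-q^j}\le\frac1{\beta j},\tag{1}$$
and the ratio of the two sides tends to one as $\beta\to0$. By dominated convergence,
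$$\ln\Phi=\sum_{j\ge1}\frac{q^j}{j(1-q^j)}=\frac{\pi^2/6+o(1)}{\beta}.$$
Similar products govern metastability in bootstrap percolation [Holroyd, 2003].

## 3 Overview of the Original Bound

Kearns and Koller add an *action node* to the graph. It has an edge from every variable the policy may read, and an edge to every variable the action affects. If the resulting graph has $l$ strongly connected components, each with at most $g$ variables, they obtain $t_{\rm mix}=O(l\beta^{-g})$. Their proof runs two copies of the chain and treats the components in topological order. For each component, it waits for a step at which all its variables couple at once.

This can be necessary. Suppose that each of $n$ binary variables becomes 1 with probability $q$ after action 1, and becomes 0 after action 0. Let the policy play the OR of the variables. The all-zero state is absorbing, and it is entered with probability $\beta^n$ per step. Hence $t_{\rm mix}\ge\frac34\beta^{-n}$. The OR is both a list of width one and a tree with $n+1$ leaves, so our bounds for lists and for tree size will need positivity.

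For a shallow tree, however, waiting for a whole component is wasteful. The copies take the same action as soon as the variables on *one branch* agree. While their actions keep agreeing, more variables couple, and further agreement becomes more likely. The next section computes the cost of starting and sustaining such a run.

## 4 Mixing Time Bounds for Decision Trees

We drive the chain from all initial states with the same noise, drawn independently at each site $(i,t)$ with $t\ge1$. With probability $m_i(y)$ the site is closed and *resets* $X_i$ to $y$. Otherwise it is open and carries a uniform random number, which is used to sample from $(P_a(\cdot\mid\mathbf u)-m_i)/(1-\beta_i)$. A site is therefore open with probability at most $q$.

### 4.1 The Restart Lemma

A *trial* tries to simulate the chain from the noise alone, reading it one layer at a time. At each time $t\ge1$ it declares values for some variables, including all those that are not live. It then either names an action or *fails*. We require that the declared values and named actions be correct for every initial state. Let $S_t$ be the event that the trial has not failed by time $t$, and let $S_\infty=\bigcap_tS_t$.

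**Lemma 4.1:** *Suppose a trial satisfies $P(S_t\mid S_{t-1})\ge e^{-y_t}$ for all $t\ge1$. Suppose that $Y=\sum_t y_t$ and $\Lambda=\sum_t ty_t/Y$ are positive and finite. Then $t_{\rm mix}\le 8\Lambda e^Y+\tau$.*

**Proof:** Whenever a trial fails, start a new one with the current time as its time zero. The trials use disjoint layers of noise, so they are independent and identically distributed. Let $R$ be the starting time of the first trial that never fails, and put $Y_t=\sum_{u\ge t}y_u$. Adding the lengths of a geometric number of failed trials gives
$$E[R]=\sum_{t\ge1}\frac{P(S_{t-1})-P(S_\infty)}{P(S_\infty)}\le\sum_{t\ge1}(e^{Y_t}-1)\le\sum_{t\ge1}\frac{Y_t}{Y}(e^Y-1)\le\Lambda e^Y,$$
where the second inequality is convexity. Thus $R\le r=\lfloor8\Lambda e^Y\rfloor$ with probability at least $7/8$.

With probability at least $1-np_\tau\ge7/8$, no open path crosses layers $r+1,\dots,r+\tau$. If both events occur, the trial started at $R$ has no live site at time $r+\tau$. All initial states have then coalesced, and the coupling inequality completes the proof. ∎

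### 4.2 The Conditioning Lemma

For a tree we use the following trial. Live variables are unknown. A closed site takes its reset value. An open site with no live parent is computed from its parents, its noise and the preceding action. (The self-loops exclude this last case at time 1, where the preceding action is unknown.) The trial then evaluates the tree, and fails if the tree asks for a live variable.

One might fear that earlier answers steer the tree toward live variables. We show that they cannot. Call an event $F$ *stable* if, whenever the noise lies in $F$, it stays in $F$ after any one live site at a positive time is changed to any reset.

**Lemma 4.2:** *If $F$ is stable and $P(F)>0$, then $P((i,t)\text{ is live}\mid F)\le p_t(i)$.*

**Proof:** Explore the layers in order, one site at a time. Reveal whether a site is open only if it has a live parent. Let $H$ be the record so far, and let $\sigma$ be the next site to be revealed.

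Fix the noise at all sites other than $\sigma$, consistently with $H$. If some open value at $\sigma$ puts the noise in $F$, then $\sigma$ is live in that configuration. By stability, every reset at $\sigma$ also puts the noise in $F$. Averaging over the other sites gives $P(\sigma\text{ open}\mid F,H)\le q$.

Now generate the conditional exploration from independent uniform numbers $U_\sigma$, opening $\sigma$ when $U_\sigma\le P(\sigma\text{ open}\mid F,H)$. Every site that it makes live is also live in the independent percolation that opens $\sigma$ when $U_\sigma\le q$. ∎

**Lemma 4.3:** *For a tree of depth $k$, we have $P(S_t\mid S_{t-1})\ge(1-p_t)^k$. In an $\eta$-positive model, the same holds for every tree with $s\ge2$ leaves, with $k$ replaced by $\ln s/h(\eta)$. Here $h$ is the binary entropy in nats.*

**Proof:** Let $F_\nu$ be the event that $S_{t-1}$ holds and the evaluation at time $t$ reaches node $\nu$ without failing. This event is stable. Closing a live site can only shrink the live set. By induction over the layers, every site that was not live keeps its value, and every evaluation that read only such sites follows the same branch.

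By Lemma 4.2, given $F_\nu$, the query at $\nu$ succeeds with probability at least $1-p_t$. This proves the first claim.

For the second, consider the random walk down the tree that leaves $\nu$ according to the law of the answer, given $F_\nu$ and success at $\nu$. If $K$ is the depth of its leaf, then
$$P(S_t\mid S_{t-1})\ge E[(1-p_t)^K]\ge(1-p_t)^{E[K]}.$$
The noise at the queried site is independent of $F_\nu$, so each answer has probability at least $\eta$. Each step of the walk therefore has entropy at least $h(\eta)$. The leaf has entropy at most $\ln s$, so the chain rule gives $h(\eta)E[K]\le\ln s$. ∎

### 4.3 A Slowly Mixing Tree

To match Lemma 4.3, a policy must notice every live variable that it reads, and it must read almost entirely new variables at each step. We arrange this by letting variables that have lost their information supply random directions through the tree.

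**Lemma 4.4:** *Let $G$ be a graph with all self-loops, let $z$ be a vertex, and let $b\ge3$ be an integer. Put*
$$y_t=-\ln\big(1-\min\{p_t(z),\,1-2/b\}\big),\qquad Y=\sum_ty_t,\qquad \Lambda=\sum_tty_t/Y.$$
*For every $k\ge1$ there is a $\beta$-noisy model with two actions and domains of size $b+1$, whose action-free graph consists of fewer than $b^k$ disjoint copies of $G$, and a tree of depth $k$ for which*
$$t_{\rm mix}\ge\tfrac34\exp\big(Y(k-3-\log_b\Lambda)\big).$$

**Proof:** Take a complete $b$-ary tree with $k$ levels of internal nodes, and give each internal node its own copy of $G$. A variable is either *on* or holds one of $b$ *off* values.

Each site is open with probability $q$, and independently receives a uniform label in $\{1,\dots,b\}$. Its variable is on if the site is open and either the last action was 1 or some parent was on. Otherwise the variable takes the off value given by the label. This makes $\beta_i=\beta$.

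At each node, the policy reads that node's copy of $z$. If it is on, the policy plays 1. Otherwise the policy moves to the child named by the off value. After $k$ off values it plays 0.

The labels of the copies of $z$ at time $t$ determine a uniformly random branch $\gamma_t$. These branches are independent of one another and of the open sites. For $t\ge1$, the action $a_t$ is 0 exactly when the $k$ copies of $z$ on $\gamma_t$ are all off.

Let $E_r$ be the event that $a_r=1$ and all later actions are 0. If $a_r=1$, every later site that is live relative to time $r$ is on. So $E_r$ requires that, for each $t\ge1$, no copy of $z$ on $\gamma_{r+t}$ be live at time $r+t$.

Condition on the branches, and keep this requirement only at the first visit to each node. The retained requirements concern different copies of $G$, so they are independent. Let $K_t$ count the internal nodes of $\gamma_{r+t}$ that lie on one of $\gamma_{r+1},\dots,\gamma_{r+t-1}$, and write $x_t=e^{y_t}\le b/2$. For every $N$ we obtain
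$$P(E_r)\le E\prod_{t\le N}(1-p_t(z))^{k-K_t}\le E\prod_{t\le N}x_t^{K_t-k}.$$

The $j$th node of a branch is uniform among $b^{j-1}$ nodes. Put $j_0=\lceil\log_bt\rceil$. Given the earlier branches, we then have $P(K_t\ge j_0+j)\le b^{-(j-1)}$ for all $j\ge1$. Under the same conditioning,
$$E[x_t^{K_t}]\le x_t^{j_0}\Big(1+(x_t-1)\sum_{j\ge1}(x_t/b)^{j-1}\Big)\le x_t^{j_0}(2x_t-1)\le x_t^{3+\log_bt}.$$
Apply this successively and let $N\to\infty$. Jensen's inequality gives $\sum_ty_t\log_bt\le Y\log_b\Lambda$, and hence
$$P(E_r)\le\delta:=\exp\big(-Y(k-3-\log_b\Lambda)\big).$$

The states in which every variable is off form an absorbing set, which therefore carries the stationary distribution. Start with every variable on, so that $a_0=1$. If the chain is in the absorbing set at time $t$, then $E_r$ occurs for some $r<t$. This has probability at most $t\delta$, while mixing requires probability at least $3/4$. ∎

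### 4.4 Combining the Bounds

**Theorem 4.5:** *(Main Theorem) Let $0<\beta<1$ and $k\ge1$.*

- *(Upper bound) In every $\beta$-noisy DBN-MDP, every decision tree of depth $k$ has*
$$t_{\rm mix}\le8L\,\Phi^k+\tau.$$
*If the model is also $\eta$-positive, every tree with $s\ge2$ leaves has $t_{\rm mix}\le8L\,s^{\ln\Phi/h(\eta)}+\tau$.*

- *(Lower bound) Let $G$ be a graph with all self-loops in which one vertex maximizes $p_t(\cdot)$ for all $t$, and let $b=\lceil2/\beta\rceil$. There is a $\beta$-noisy DBN-MDP on fewer than $b^k$ disjoint copies of $G$, with two actions and domains of size $b+1$, and a tree of depth $k$ for which*
$$t_{\rm mix}\ge\tfrac34\,\Phi^{\,k-3-\log_bL}.$$

**Proof:** Suppose $y_t$ is proportional to $-\ln(1-p_t)$. Convexity gives $y_t/y_1\le p_t/q$, and so $\Lambda\le L$. The upper bounds now follow from Lemmas 4.1 and 4.3.

For the lower bound, apply Lemma 4.4 at the maximizing vertex. Since $1-2/b\ge q\ge p_t$, we have $e^Y=\Phi$. ∎

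We note several consequences.

- Taking disjoint copies changes neither $\Phi$ nor $L$. For fixed $G$ and $\beta$, the examples have $\tau=O(k)$, so the two bounds agree up to a constant factor. The condition on $G$ holds for every vertex-transitive graph.

- In uncoupled models, the worst case lies between $\frac34\Phi^{k-5}$ and $8\beta^{-2}\Phi^k+\tau$. Reading $k$ *fixed* variables costs at most $O(n\beta^{-k})$ by the original bound. Adaptivity thus raises the cost per query from $1/\beta$ to $\exp((\pi^2/6+o(1))/\beta)$.

- An exponent of order $k/\beta$ persists for binary variables. Let $\beta\le1/2$, let $G$ be a single loop, and take $b=4$ in Lemma 4.4. Store each label in two additional fair-coin variables. Then $Y\ge1/(4\beta)$ and $\Lambda\le2/\beta^2$. The resulting binary tree has depth $3k$ and mixing time at least $\frac34\exp\big((k-4-\log_2(1/\beta))/(4\beta)\big)$.

- Small components and a small tree can together mix very slowly. For a clique of size $g$ we have $p_t=q(1-\beta^g)^{t-1}$, so $\ln\Phi\ge q\beta^{-g}$ and $L=\beta^{-2g}$. Depth $2g+4$ already gives $t_{\rm mix}\ge\frac34\exp(q\beta^{-g})$. For fixed $\beta$ this is $\exp(n^{\Omega(1)})$, although the tree has polynomial size and every constant policy mixes in polynomial time.

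## 5 Decision Lists and Circuits

A list may inspect every variable before it finds a satisfied rule, so it cannot avoid the unknown ones. However, a rule can be discarded as soon as one of its tests is known to be false. We will pay only for the first rule that cannot be discarded. Throughout this section the model is uncoupled and $\eta$-positive, and $\beta=2\eta$.

### 5.1 The Switching Argument

The trial now keeps a set of possible values for each variable. At time 1, this set contains only the reset value if the site is closed, and is the whole domain otherwise. Each later set is the image of the preceding one under the map determined by the noise and the action. A variable is *known* if its set is a singleton. Once known, it remains known.

A test on an unknown variable is *pending*. A rule is *refuted* if one of its tests is false on a known variable. The *candidate* is the first unrefuted rule. The trial plays the candidate's action if none of its tests is pending, and fails otherwise. This meets the requirements of Section 4.1.

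**Lemma 5.1:** *Fix the actions at times $1,\dots,t-1$, and fix a test. Let $\rho,\rho^+,\rho^-$ be the probabilities that at time $t$ it is pending, known true, and known false. Then $\rho\le\kappa_t\min(\rho^+,\rho^-)$ with $\kappa_t=q^t/\eta$. For a binary variable we may take $\kappa_t=2q^t/(1-q^t)$.*

**Proof:** An unknown variable has never been reset, so $\rho\le q^t$. Resets at time $t$ give $\rho^\pm\ge\eta$. This proves the first claim.

On a binary domain, every map is constant or bijective. Let $\lambda_u\le q$ be the probability that the map at time $u$ is bijective, counting an open site at time 1 as bijective. Then $\rho=\prod_{u\le t}\lambda_u$.

Fix a value $y$. Consider the event that the maps after time $u$ are bijective, and that the site at time $u$ resets to the value they carry to $y$. Its probability is at least $\eta\prod_{u<v\le t}\lambda_v\ge\eta\rho q^{-u}$. These events are disjoint, so
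$$\rho^\pm\ge\eta\rho\sum_{u=1}^tq^{-u}=\rho\,\frac{1-q^t}{2q^t}.\qquad ∎$$

**Lemma 5.2:** *For a list of $s$ rules and width $w$, the probability $P(S_t\mid S_{t-1})$ is at least $(1+\kappa_t)^{-w}$. It is also at least $s^{-\alpha_t}$, where*
$$\alpha_t=\min\big\{\kappa_t/\eta,\ \ \kappa_t+(1+\kappa_t)\ln(1/\eta)\big\}.$$

**Proof:** Write $\kappa=\kappa_t$. Let $H$ be the event that $S_{t-1}$ holds with a specified sequence of candidates. It suffices to prove the bounds conditionally on each such $H$.

The candidates fix the actions before time $t$. Using these actions, compute for each variable its path $Z_i$ over times $1,\dots,t$, recording either its known value or "unknown." Before conditioning, the $Z_i$ are independent, and they determine whether $H$ occurs.

A variable that is unknown at time $t$ has been unknown throughout. Call this path $\star$. Such a variable has refuted no rule, and on $H$ it belongs to no earlier candidate. Therefore:

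> (∗) Replacing a path $\star$ by any other path preserves $H$, and preserves every refutation at time $t$.

Let $C$ be the candidate at time $t$, let $|C|$ be its number of tests, and let $B$ be the set of its pending tests. Expectations below are conditional on $H$. Write $Q(c,J)=P(C=c,B=J\mid H)$. We need three estimates.

*Making pending tests true.* Start from a configuration with $C=c$ and $B=J$, and replace the paths of the variables in $J$ by paths that make their tests true. By (∗), the event $H$ still holds, and the candidate is still $c$. Independence and Lemma 5.1 give
$$Q(c,J)\le\kappa^{|J|}\,Q(c,\emptyset).\tag{2}$$

*Making pending tests false.* Fix $c$, and start from any configuration in $H$ with $C=c$. Choose a subset of $B$, and replace its paths by paths that make those tests false. The result lies in $H$. It also determines the original configuration and the subset, since the altered tests are exactly the false tests of $c$.

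Summing the probabilities of all these results shows that $E[(1+1/\kappa)^{|B|};\,C=c]\le1$. We sum over $c$ and apply Jensen's inequality to get
$$E|B|\le\frac{\ln s}{\ln(1+1/\kappa)}\le(1+\kappa)\ln s.\tag{3}$$

*The size of the candidate.* The resets at time $t$ are independent of $H$, and they falsify each test of a rule independently with probability at least $\eta$. Hence $P(C=c\mid H)\le e^{-\eta|c|}$. The entropy of $C$ is at most $\ln s$, so
$$E|C|\le(\ln s)/\eta.\tag{4}$$

Now take $0<\theta\le1$. Multiply (2) by $\theta^{|J|}$ and sum over $J$. This gives
$$E[\theta^{|B|};\,C=c]\le(1+\theta\kappa)^{|c|}Q(c,\emptyset).$$
Consequently,
$$P(S_t\mid H)\ge E\big[(1+\theta\kappa)^{-|C|}\theta^{|B|}\big]\ge(1+\theta\kappa)^{-E|C|}\,\theta^{E|B|}.$$
Taking $\theta=1$ and using $|C|\le w$ proves the first bound. Taking $\theta=1$ or $\theta=\eta$ and using (3) and (4) proves the second. ∎

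**Theorem 5.3:** *In an uncoupled $\eta$-positive DBN-MDP, every decision list with $s\ge2$ rules and width $w\ge1$ has*
$$t_{\rm mix}\le A\min\{\Psi^w,\ s^\alpha\}+\Big\lceil\frac{\ln(8n)}{2\eta}\Big\rceil,$$
*where $A,\Psi,\alpha$ depend only on $\eta$. For binary variables we may take $\Psi=e^{\pi^2/(8\eta)}$ and $\alpha=O(\eta^{-1}\ln^2(1/\eta))$.*

**Proof:** Apply Lemma 4.1 with $y_t=w\ln(1+\kappa_t)$, and again with $y_t=\alpha_t\ln s$. Since $\kappa_t$ decays geometrically, all the sums converge, and $\Lambda$ is independent of $w$ and $s$. This gives the bound with $\Psi=\prod_t(1+\kappa_t)$ and $\alpha=\sum_t\alpha_t$.

For binary variables, (1) gives
$$\sum_t\ln(1+\kappa_t)=\sum_t\ln\frac{1+q^t}{1-q^t}=\sum_{j\text{ odd}}\frac{2q^j}{j(1-q^j)}\le\frac{\pi^2}{8\eta}.$$
It also gives $\kappa_t\le1/(\eta t)$. Hence the terms $\alpha_t$ with $t\le t_1=\lceil\eta^{-1}\ln(1/\eta)\rceil$ sum to $O(\eta^{-1}\ln^2(1/\eta))$. Since $q^{t_1}\le\eta^2$, the remaining terms sum to at most $\sum_{t>t_1}3q^t/\eta\le3/2$. ∎

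For example, consider a restless bandit [Whittle, 1988] with $n$ arms, one pull per step, and all transition probabilities of each arm at least a constant $\eta$. An index policy with fixed tie-breaking is a list of width one, so it mixes in $O(\log n)$ steps. The original bound can be exponential in $n$ here, because the action node joins the arms into one component.

The theorem also extends to action-free graphs whose connected components have at most $g$ vertices. Merge each component into one variable, and replace $\eta$ by $\eta^g$.

### 5.2 Slowly Mixing Lists and Circuits

Our remaining examples have two long-lived phases. At time $t_{\rm mix}$, the laws obtained from any two initial distributions are within distance $1/2$. In particular, suppose that both actions occur and that the action changes with probability at most $\delta$ from every state. Then $t_{\rm mix}\ge1/(4\delta)$.

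The first two examples use the tribes function of Ben-Or and Linial [1985]. The third uses the approximate majority of Ajtai [1983].

**Theorem 5.4:** *Fix $0<\eta<1/2$. There are uncoupled $\eta$-positive DBN-MDPs, with binary variables and two actions, that have the following policies.*

1. *Lists of $s$ rules with $t_{\rm mix}\ge s^{\gamma-o(1)}$ as $s\to\infty$, where $\gamma=\frac{\ln\eta}{\ln(1-\eta)}-1$. As $\eta\to0$, we have $\gamma\sim\eta^{-1}\ln(1/\eta)$.*
2. *If $\eta\le1/4$, lists of width at most $w$ with $t_{\rm mix}\ge2^{(1-o(1))w/(16\eta)}$ as $w\to\infty$, on $n=2^{O(w)}$ variables.*
3. *Monotone circuits of depth three and size polynomial in $n$ with $t_{\rm mix}\ge2^{\Omega(n)}$.*

**Proof:** *Part 1.* Let every variable copy the action with error probability $\eta$. Take $s-1$ disjoint blocks of $w$ variables, and play 1 exactly when some block is all ones. Choose the largest $w$ such that $(s-1)(1-\eta)^w\ge\ln^2s$.

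The action changes from 1 to 0 with probability at most $e^{-\ln^2s}$. It changes from 0 to 1 with probability at most $s\eta^w=s^{-\gamma+o(1)}$.

*Part 2.* Put $j=\lfloor w/2\rfloor$ and $m=\lfloor1/(4\eta)\rfloor\ge1/(8\eta)$. Take $N=j^24^j$ disjoint blocks, each containing $j$ fair coins and $j$ *slow* variables. The coins are redrawn at every step. After action 1, a slow variable keeps its value with probability $1-\eta$. After action 0, it equals 1 with probability $\eta$, whatever its previous value. Again, play 1 exactly when some block is all ones.

We first bound the probability that a 0 is followed by $m$ ones. Under this fixed action sequence, a slow variable equals 1 at step $u\le m$ with probability $(1-q^u)/2\le1/4$. Take a union bound over the sequence of blocks that are all ones. At each step, the coins contribute a factor $2^{-j}$. A block used for the first time contributes a further factor of at most $4^{-j}$. There are at most $N$ new blocks and $m$ old ones to choose from, so the probability is at most
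$$\delta=(N8^{-j}+m2^{-j})^m=\big((j^2+m)2^{-j}\big)^m.$$

Now consider the event that the actions at times $t,\dots,t+m-1$ are all 1. From the all-zero state, its probability is at most $t\delta$.

The uniform distribution is invariant under action 1, and a uniform state has no all-ones block with probability at most $e^{-j^2}$. From a uniform start, the event therefore has probability at least $1-(t+m)e^{-j^2}$. At $t=t_{\rm mix}$ we must have $t\delta+(t+m)e^{-j^2}\ge1/2$, which gives the claim.

*Part 3.* Let $n$ variables copy the action with error probability $\eta$, and fix $\theta$ with $\eta<\theta<1/2$. We want a circuit that outputs 0 on every input with at most $\theta n$ ones, and 1 on every input with at least $(1-\theta)n$ ones. Put
$$w=\Big\lceil\frac{\ln(12n)}{\ln((1-\theta)/\theta)}\Big\rceil,\qquad N=\lceil2n(1-\theta)^{-w}\rceil.$$
Take an AND of $n$ ORs, each of $N$ ANDs of $w$ variables, choosing all the variables independently and uniformly. This circuit has polynomial size.

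A fixed input of the first kind is accepted with probability at most $(N\theta^w)^n\le4^{-n}$. One of the second kind is rejected with probability at most $ne^{-2n}$. Both bounds are below $2^{-n}$, so a suitable circuit exists. Under it, Hoeffding's inequality shows that the action changes with probability at most $e^{-2(\theta-\eta)^2n}$ per step. ∎

Disjunctive and conjunctive normal forms are decision lists. For uncoupled positive models with two actions, the guarantee of polynomial mixing therefore holds for all polynomial-size circuits of depth two and fails at depth three. At depth three, the original bound $O(\beta^{-n})$ is already optimal up to the constant in the exponent.

## 6 The Action Node and Learning

The preceding results govern how long a given policy takes to reach its steady state. A learner needs less: a horizon over which *some* policy earns nearly the optimal average return $U^*$. A standard imitation coupling shows that this horizon does not depend on the action node.

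**Proposition 6.1:** *Suppose a $\beta$-noisy DBN-MDP has state rewards in $[0,R_{max}]$, and its action-free graph has $l$ strongly connected components of size at most $g$. Then from every state, the optimal expected total reward over $T$ steps, among time-dependent policies, is at least $TU^*-l\beta^{-g}R_{max}$.*

**Proof:** An agent starting at $\mathbf x$ maintains an imaginary copy starting at $\mathbf y$, and plays the actions that are optimal for that copy. After each real transition, it samples the layer of noise from its conditional law given that transition, and uses it to advance the imaginary copy. The copies share their noise and their actions, so they agree at every site that is not live.

Take the components in topological order, waiting for each in turn to have a completely closed layer. After that, no site is live. The expected total wait is at most $l\beta^{-g}$.

Randomization and memory do not increase the optimal finite-horizon value. The optimal total from $\mathbf x$ is therefore at least that from $\mathbf y$, minus $l\beta^{-g}R_{max}$. Finally, average $\mathbf y$ over the stationary distribution of a policy with return $U^*$. ∎

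Thus the finite-horizon guarantee of DBN-E³ can be used with $T=\lceil l\beta^{-g}R_{max}/\epsilon\rceil$, at an additional loss of at most $\epsilon$, however slowly the optimal policy mixes. This requires a planner that competes with all time-dependent policies.

## 7 Conclusions

The dependency graph with an action node charges a policy for every variable that it might read. For decision trees, the correct worst-case charge is a factor $\Phi$ for each query along a branch. In uncoupled positive models, polynomial mixing extends to decision lists and fails for circuits of depth three.

We have not determined the exact base for trees on binary variables, and our two bounds on the exponent for lists differ by a factor $O(\log(1/\eta))$. The main remaining question is whether decision lists mix in polynomial time in all positive models with bounded $\Phi$ and $L$. Our switching argument replaces the history of one variable without disturbing the others, and shared ancestors prevent this.

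## References

[Ajtai, 1983] M. Ajtai. $\Sigma^1_1$-formulae on finite structures. *Annals of Pure and Applied Logic*, 24, 1983.

[Ben-Or and Linial, 1985] M. Ben-Or and N. Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. In *Proc. FOCS*, 1985.

[Boutilier *et al.*, 2000] C. Boutilier, R. Dearden, and M. Goldszmidt. Stochastic dynamic programming with factored representations. *Artificial Intelligence*, 121, 2000.

[Comets *et al.*, 2002] F. Comets, R. Fernández, and P. A. Ferrari. Processes with long memory: Regenerative construction and perfect simulation. *Annals of Applied Probability*, 12, 2002.

[Dyer *et al.*, 2008] M. Dyer, L. A. Goldberg, and M. Jerrum. Dobrushin conditions and systematic scan. *Combinatorics, Probability and Computing*, 17, 2008.

[Håstad, 1986] J. Håstad. Almost optimal lower bounds for small depth circuits. In *Proc. STOC*, 1986.

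[Holroyd, 2003] A. E. Holroyd. Sharp metastability threshold for two-dimensional bootstrap percolation. *Probability Theory and Related Fields*, 125, 2003.

[Huber, 2004] M. Huber. Perfect sampling using bounding chains. *Annals of Applied Probability*, 14, 2004.

[Kearns and Koller, 1999] M. Kearns and D. Koller. Efficient reinforcement learning in factored MDPs. In *Proc. IJCAI*, 1999.

[Koller and Parr, 2000] D. Koller and R. Parr. Policy iteration for factored MDPs. In *Proc. UAI*, 2000.

[Lovett *et al.*, 2020] S. Lovett, K. Wu, and J. Zhang. Decision list compression by mild random restrictions. In *Proc. STOC*, 2020.

[Lubetzky and Sly, 2016] E. Lubetzky and A. Sly. Information percolation and cutoff for the stochastic Ising model. *Journal of the AMS*, 29, 2016.

[Osband and Van Roy, 2014] I. Osband and B. Van Roy. Near-optimal reinforcement learning in factored MDPs. In *Proc. NIPS*, 2014.

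[Qu and Li, 2019] G. Qu and N. Li. Exploiting fast decaying and locality in multi-agent MDP with tree dependence structure. arXiv:1909.06900, 2019.

[Rosenberg and Mansour, 2021] A. Rosenberg and Y. Mansour. Oracle-efficient regret minimization in factored MDPs with unknown structure. In *Proc. NeurIPS*, 2021.

[Whittle, 1988] P. Whittle. Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability*, 25A, 1988.

[Xu and Tewari, 2020] Z. Xu and A. Tewari. Reinforcement learning in factored MDPs: Oracle-efficient algorithms and tighter regret bounds for the non-episodic setting. In *Proc. NeurIPS*, 2020.
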